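# HIDDEN CONVEXITY AND GLOBAL LINEAR CONVERGENCE IN VARIANCE-REDUCED FRÉCHET REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fréchet regression predicts a manifold-valued response by minimizing a weighted sum of squared distances. Extrapolation makes some weights negative, and the objective then need not be geodesically convex. The stochastic implicit method VERI-FRIDA was recently shown to reach an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations. We prove two stronger guarantees for the same algorithm. First, on every locally symmetric manifold of nonnegative curvature, the original assumptions already make the objective strongly convex in normal coordinates, on a ball containing all its stationary points. The fit is therefore unique. The last iterate converges to it linearly when the gradient estimator is refreshed, and with mean squared error $O(K^{-1})$ when it is not. The result extends to negative curvature under a condition whose constant is sharp within a factor of ten, and to arbitrary manifolds when the responses are concentrated. Second, with no additional assumption, the refresh-based variants need only $O(\epsilon^{-1-\gamma})$ iterations. Here $\gamma<1$ for every admissible step size, and $\gamma$ is arbitrarily small for small step sizes. Refresh-free variants need $O(\epsilon^{-2-\gamma})$ samples for any $\gamma>0$. Examples in the hyperbolic plane show that the exponent one cannot be lowered.

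## 1 INTRODUCTION

Rotations, directions, subspaces, and covariance matrices are responses that cannot be averaged linearly. Fréchet regression (Petersen & Müller, 2019) fits such responses $z_1,\dots,z_m$ by minimizing $\sum_i w_i d^2(y,z_i)$. The weights sum to one but may be negative, and the total absolute weight $W=\sum_i|w_i|$ measures how strongly the query extrapolates.

Existing algorithms treat this as a nonconvex problem. FRIDA (Zhou & Uribe, 2026) has stationary accumulation points, with local rates on analytic manifolds that depend on an unknown Łojasiewicz exponent. Nguyen & Uribe (2026) obtain sublinear stationarity rates in the Bures–Wasserstein geometry. VERI-FRIDA (Anonymous, 2027), cited below as [VF], combines sampled implicit steps with variance reduction. Its main theorem bounds $\sum_k\mathbb E[\eta_k\|\operatorname{grad}f(y_k)\|^2]$. This gives $O(\epsilon^{-2})$ iterations for estimators with exact refreshes, and does not identify the limit. General Riemannian variance reduction gives $O(m+\sqrt m\,\epsilon^{-2})$ gradient evaluations for finite sums and order $\epsilon^{-3}$ online (Han & Gao, 2021; Liu et al., 2025; Zhang, 2026). Linear rates are known once a Polyak–Łojasiewicz (PL) inequality is assumed (Zhang et al., 2016; Li et al., 2021).

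Uniqueness of signed means was studied by Sander (2016) and, with explicit constants, by Dyer et al. (2016). The latter result is the closest to ours. It requires the positive terms to dominate the negative ones in geodesic Hessian. For data in a small ball of radius $r$ in a sphere or hyperbolic space, this forces $W=O(r^{-2/3})$. In contrast, [VF] allows $W$ of order $r^{-1}$ on the sphere and any $W$ in hyperbolic space.

We work in normal coordinates at the center of the data. There each loss equals $\|x\|^2$ plus an affine function, up to an error of order $r^2$. Affine terms have no Hessian, however large their signed weights. Convexity is therefore governed by $Wr^2$, whereas the geodesic criterion is governed by $W^3r^2$. This viewpoint draws on optimal transport. Segments in normal coordinates are the generalized geodesics of Ambrosio et al. (2005). The error is controlled by the cross-curvature of Ma et al. (2005), whose sign on spheres was established by Kim & McCann (2012) and which Léger & Aubin-Frankowski (2023) used in optimization.

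Our contributions are the following.

- **Global linear convergence.** On spheres, rotation groups, Grassmannians, and their products, the assumptions of [VF] imply uniqueness and a PL inequality with an absolute constant. On symmetric spaces of nonpositive curvature, uniqueness and linear convergence hold for $W$ up to order $r^{-2}$, and this order is optimal.
- **Faster stationarity on every manifold.** Under the assumptions and step sizes of [VF], the refresh-based methods satisfy $\sum_k\mathbb E\|\operatorname{grad}f(y_k)\|^{1+\gamma}<\infty$ for some $\gamma<1$. STORM and Hybrid-SGD need nearly $\epsilon^{-2}$ samples. The proof combines Yomdin's quantitative Sard theorem with a martingale bound on how often a nonmonotone run returns to an objective level.
- **Lower bounds.** Under the assumptions of [VF] alone, the fit can be nonunique and nearly $\epsilon^{-1}$ iterations can be necessary.

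## 2 PROBLEM FORMULATION AND GEOMETRIC SETTING

Let $\mathcal M$ be a connected, complete, $C^\infty$ Riemannian manifold of dimension $n$. For real weights with $\sum_iw_i=1$, we minimize
$$f(y)=\sum_{i=1}^m w_i\ell_i(y),\qquad \ell_i(y)=d^2(y,z_i),$$
over a ball $\mathcal M_{\rm ex}$. Write $w_i^\pm=\max\{\pm w_i,0\}$, $W_\pm=\sum_iw_i^\pm$, $W=W_++W_-$, and $F_\pm=\sum_iw_i^\pm\ell_i$. The first two assumptions are those of [VF].

**Assumption 2.1.** *For a point $c$, radii $0<r<R<R+\bar r<\rho$, and constants $\Lambda_\pm\ge0$:*

- *all responses lie in $\overline B_r(c)$;*
- *$\overline B_\rho(c)$ and the balls of radius $\bar r$ centered in $\mathcal M_{\rm ex}:=\overline B_R(c)$ are strongly convex and normal;*
- *$\operatorname{Log}$ is jointly smooth near $\overline B_\rho(c)\times\overline B_\rho(c)$;*
- *$-\Lambda_-\le\sec\le\Lambda_+$ on $\overline B_\rho(c)$, and $D:=R+\bar r+r$ satisfies $\sqrt{\Lambda_+}D<\pi/2$.*

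**Assumption 2.2.** *$Wr<R$.*

Under Assumption 2.1, the balls $\overline B_a(c)$ with $a\le R+\bar r$ are geodesically convex [VF, Lemma B.2]. Hessian comparison and compactness give positive constants such that $2\delta_\ell I\preceq\operatorname{Hess}\ell_i\preceq2\zeta_\ell I$ on $\overline B_{R+\bar r}(c)$ and, on $\overline B_{\bar r}(y)$ for $y\in\mathcal M_{\rm ex}$,
$$\delta_0I\preceq\operatorname{Hess}\tfrac12d^2(y,\cdot)\preceq\zeta_0I,\qquad \|\operatorname{Hess}\langle\xi,\operatorname{Log}_y\cdot\rangle\|\le L_{\log}\|\xi\|.$$
Set $L_f=2W\zeta_\ell$, $V=2WD$, $f_\star=\min_{\mathcal M_{\rm ex}}f$, and $\tilde f=f\circ\operatorname{Exp}_c$.

The next assumption is used only for global convergence. Let $\Xi$ be the maximum of
$$\Big|\partial_s^2\partial_t^2\,\tfrac12d^2\big(\operatorname{Exp}_c(x+t\xi),\operatorname{Exp}_c(a+su)\big)\Big|_{s=t=0}$$
over $\|x\|,\|a\|\le R$ and unit vectors $\xi,u$. This finite number depends only on $(\mathcal M,c,R)$.

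**Assumption 2.3.** *At least one of the following holds:*

*(S) $\mathcal M$ is locally symmetric and $\Lambda_-Wr^2\le3/5$;*

*(G) $\Xi Wr^2\le7/5$.*

On a locally symmetric manifold with $\sec\ge0$, condition (S) holds with $\Lambda_-=0$ and places no restriction on the data. This covers $SO(3)$ and $S^2\times S^1$, two of the three manifolds in the experiments of [VF]. On any manifold, (G) follows from Assumption 2.2 once $\Xi Rr\le7/5$.

These assumptions do not imply geodesic convexity. On the unit sphere, place weights $W_+$ and $-W_-<0$ at arc positions $r$ and $-r$ of a great circle. At position $-t$, the transverse Hessian is $2W_+(t+r)\cot(t+r)-2W_-(t-r)\cot(t-r)$. It is negative when $t+r$ is close to $\pi/2$.

## 3 VERI-FRIDA AND MAIN RESULTS

**THE ALGORITHM:** We recall the method of [VF]. Fix $y_0\in\operatorname{int}\mathcal M_{\rm ex}$ and $\mathcal K=\overline B_{R'}(c)$ with $\max\{Wr,d(c,y_0)\}<R'<R$. Fix model parameters $\mu_\star,\nu>0$ and $0\le\zeta_{\rm in}<\mu_\star$, and put $\chi=\mu_\star-\zeta_{\rm in}$. Throughout, the step sizes satisfy $0<\eta_k\le\bar\eta:=\min\{1,\chi/(2L_f)\}$. A batch of sign $\sigma\in\{+,-\}$ consists of independent draws from $(w_i^\sigma/W_\sigma)_i$. A sign with $W_\sigma=0$ is omitted.

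**Algorithm 1** (iteration $k$, given estimates $v_k^\sigma$ of $\operatorname{grad}F_\sigma(y_k)$).

1. Let $\hat g_k$ be $W_+$ times the average of $\ell_i$ over a fresh positive batch. Set $v_k=v_k^+-v_k^-$ and $q_k=\operatorname{grad}\hat g_k(y_k)-v_k$.
2. Form $\varphi_k(y)=\hat g_k(y)-\langle q_k,\operatorname{Log}_{y_k}y\rangle+\frac{\lambda_k}2d^2(y_k,y)$, where
$$\lambda_k=\delta_0^{-1}\big[L_{\log}\|q_k\|-2W_+\delta_\ell+\max\{\mu_\star/\eta_k,\ 2\|v_k\|/\bar r+\nu\}\big]_+ .$$
3. Choose $y_{k+1}\in\mathcal K$ with $d_k:=d(y_k,y_{k+1})<\bar r$ and $\|\operatorname{grad}\varphi_k(y_{k+1})+n_{k+1}\|\le\zeta_{\rm in}d_k/\eta_k$ for some $n_{k+1}$ in the outward normal cone of $\mathcal K$ at $y_{k+1}$.
4. Update each estimate with fresh batches as in Table 1, and project it onto the ball of radius $2DW_\sigma$.

Step 3 is always feasible, since the minimizer of $\varphi_k$ over $\mathcal K\cap\overline B_{\bar r}(y_k)$ satisfies it [VF, Proposition B.6].

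Let $\hat G_B^\sigma$ be $W_\sigma$ times the average of $\operatorname{grad}\ell_i$ over a batch $B$. Let $\tilde y$ be the last refresh point, and let $P$ denote parallel transport to $y_{k+1}$. The updates are built from
$$\begin{aligned}\mathsf D&=Pv_k^\sigma+\hat G_B^\sigma(y_{k+1})-P\hat G_B^\sigma(y_k),\qquad \mathsf U=\hat G_C^\sigma(y_{k+1}),\\ \mathsf V&=P\operatorname{grad}F_\sigma(\tilde y)+\hat G_C^\sigma(y_{k+1})-P\hat G_C^\sigma(\tilde y).\end{aligned}$$
SVRRM and STORM take $C=B$, and for them we set $\kappa=2$. Otherwise the batches are independent and $\kappa=1$. With fixed batch sizes $|B^\sigma|$ and $|C^\sigma|$, put
$$A_\Delta=\sum_\sigma\frac{(2\zeta_\ell W_\sigma)^2}{|B^\sigma|},\qquad A_{\rm sv}=\sum_\sigma\frac{(2\zeta_\ell W_\sigma)^2}{|C^\sigma|}.$$

*Table 1: Estimators, variance constants $\Gamma$, and memory lengths $T$.*

| Estimator | Update | Exact refresh | $\Gamma$ | $T$ |
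|---|---|---|---|---|
| PAGE | $\mathsf D$ | with probability $p$ | $A_\Delta(1-p)/p$ | $1/p$ |
| SARAH/SPIDER | $\mathsf D$ | every $H$ steps | $A_\Delta H$ | $H$ |
| SVRG | $\mathsf V$ | every $H$ steps | $A_{\rm sv}H^2/2$ | $H$ |
| SVRRM, SRVRG | $(1-\beta)\mathsf D+\beta\mathsf V$ | every $H$ steps | $\kappa\frac{(1-\beta)^2A_\Delta+\beta^2A_{\rm sv}H^2}{\beta(2-\beta)}$ | $H$ |
| STORM, Hybrid-SGD | $(1-\beta)\mathsf D+\beta\mathsf U$ | never | $\kappa A_\Delta/\beta$ | $1/\beta$ |

Here $0<\beta\le1$. The estimators in the first four rows are called *refresh-based* and start from exact gradients. The others start from projected batch estimates. For constant $\eta$ and $\beta$, define
$$\gamma_0:=4\eta^2\Gamma/\chi^2 .$$
The step-size conditions of [VF, Corollaries 3.2 and 3.3] are exactly $\eta\le\bar\eta$ and $\gamma_0<1$.

**GLOBAL CONVERGENCE:** Let $R_0=\min\{R,2Wr\}$ and $S=\sinh(\sqrt{\Lambda_-}R_0)/(\sqrt{\Lambda_-}R_0)$, with $S=1$ if $\Lambda_-=0$. Put $\mu=1/(5S^2)$ and $\Delta=f(y_0)-f_\star$. The constant $L$ below is given explicitly in (7) and does not depend on $m$.

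**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) Hidden convexity. We have $\nabla^2\tilde f(x)\succeq\frac35I$ for $\|x\|\le R_0$. The objective has exactly one stationary point $y^\star$ in $\mathcal M_{\rm ex}$, and*
$$\mu\,d^2(y,y^\star)\le f(y)-f_\star\le\mu^{-1}\|\operatorname{grad}f(y)\|^2\qquad(y\in\mathcal M_{\rm ex}).\tag{1}$$

*(ii) Linear convergence. For every refresh-based estimator and constant step size with $\gamma_0<1$,*
$$\mu\,\mathbb E\,d^2(y_K,y^\star)\le\mathbb E[f(y_K)-f_\star]\le e^{-K/N}\Delta,\qquad N=\frac{4L}{(1-\gamma_0)\mu\eta}+\frac{24T}{(1-\gamma_0)^2}.$$

*(iii) No refreshes. Run STORM or Hybrid-SGD with $\eta_k=h/(k+k_0)$ and $\beta_k=c_\beta\eta_k$, where $c_\beta>0$, $h\ge\max\{2L/\mu,4/c_\beta\}$, and $\eta_0\le\min\{\bar\eta,1/c_\beta\}$. Then $\mathbb E[f(y_K)-f_\star]$ and $\mathbb E\,d^2(y_K,y^\star)$ are $O(K^{-1})$.*

In nonnegative curvature, $\mu=1/5$ regardless of the dimension, the weights, and the data. On the unit sphere the theorem covers all data with $(W+1)r<\pi/2$. By comparison, Dyer et al. (2016, Theorem 3) require $W_+\,2a\cot(2a)>W_-$ for some $a\in(Wr,\pi/4)$. Since $1-t\cot t\ge t^2/3$, their condition forces $W^3r^2<3/2$.

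**Corollary 3.2 (Gradient complexity).** *In Theorem 3.1(ii), use PAGE or SARAH with $T=|B^\sigma|=\lceil\sqrt m\rceil$ and $\eta=\bar\eta/2$. Reaching $\mathbb E\,d^2(y_K,y^\star)\le\epsilon^2$ costs the estimator an expected*
$$O\Big(\Big(m+\frac{\sqrt m\,L}{\mu\bar\eta}\Big)\log\Big(2+\frac{\Delta}{\mu\epsilon^2}\Big)\Big)$$
*component gradients.*

**STATIONARITY ON ARBITRARY MANIFOLDS:** We now drop Assumption 2.3. Put $\beta_\circ=\beta$ for STORM and Hybrid-SGD, and $\beta_\circ=0$ for refresh-based estimators. Let $J$ be an independent uniform index in $\{0,\dots,K-1\}$, which is the output rule of [VF].

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and fix $0\le\bar\gamma<\gamma<1$. Run any estimator in Table 1 with constant parameters and $\gamma_0\le\bar\gamma$. For all $K\ge1$ and $\epsilon>0$,*
$$\mathbb E\,\#\{k<K:\|\operatorname{grad}f(y_k)\|>\epsilon\}\le C\epsilon^{-\gamma}\Big(\frac1{\eta\epsilon}+T+\frac{K\beta_\circ}{\epsilon^2}\Big).\tag{2}$$
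*The constant $C$ depends only on $\gamma,\bar\gamma,W$, the geometry in Assumption 2.1, and the model parameters.*

**Corollary 3.4 (Exact refreshes).** *Under Assumptions 2.1 and 2.2, every refresh-based estimator with $\gamma_0<1$ satisfies, for each $\gamma\in(\gamma_0,1]$,*
$$\sum_{k\ge0}\mathbb E\|\operatorname{grad}f(y_k)\|^{1+\gamma}<\infty,\qquad \mathbb E\|\operatorname{grad}f(y_J)\|=O\big(K^{-1/(1+\gamma)}\big).$$

For these estimators, the conclusion of [VF, Theorem 3.1] is the endpoint $\gamma=1$. The exponent thus improves for every step size admitted there, and the rate approaches $K^{-1}$ as $\eta$ decreases.

**Corollary 3.5 (STORM and Hybrid-SGD).** *Let Assumptions 2.1 and 2.2 hold, fix $\gamma\in(0,1)$, and use batches of size one. For small $\epsilon$, take $\eta=\epsilon^{1+\gamma}$, $\beta=8\kappa A_\Delta\eta^2/(\gamma\chi^2)$, and $K=\lceil\epsilon^{-2-4\gamma}\rceil$. Then $\mathbb P(\|\operatorname{grad}f(y_J)\|>\epsilon)=O(\epsilon^\gamma)$, uniformly in $m$.*

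The exponent two is already the cost of estimating a mean on the real line from independent samples. The constant in (2) depends on the dimension and on high derivatives of the metric. Hence Corollary 3.5 is consistent with the dimension-free $\epsilon^{-3}$ lower bound of Arjevani et al. (2023). As in [VF], our counts exclude the work of solving the sampled inner problems.

## 4 SHARPNESS ANALYSIS

In the hyperbolic plane of curvature $-1$, every data set satisfies Assumptions 2.1 and 2.2 for large $R$. It supplies lower bounds for both theorems.

**Proposition 4.1.** *The following hold in the hyperbolic plane.*

*(i) Whenever $W_-(r\coth r-1)>1$, there is an instance with three responses and at least two minimizers. Hence $3/5$ in (S) cannot be replaced by a number larger than $6$.*

*(ii) For every $\delta>0$ there is an instance with the following property. Fix a refresh-based estimator and a sufficiently small $\eta$. There is $c'>0$ such that, for every small $\epsilon$ and a suitable $y_0$, with probability at least $1/2$ all iterates with $k\le c'\epsilon^{-1+\delta}$ have gradient norm above $\epsilon$.*

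The bound (2) is uniform in $y_0$, so part (ii) shows that its limiting exponent one is optimal for these methods. Part (i) also shows that the uniqueness statement for arbitrary signed weights on Hadamard manifolds in Hüning & Wallner (2017, Theorem 6) needs a restriction on the data.

## 5 CONCLUSION

In normal coordinates, signed Fréchet regression is strongly convex well beyond the range of geodesic convexity. On nonnegatively curved symmetric spaces this covers all data admitted by [VF], so the refresh-based variants of VERI-FRIDA compute the regression fit itself at a linear rate. On general manifolds their worst-case stationarity exponent tends to one as the step size decreases. We have not determined the best constant in (S), which lies between $3/5$ and $6$, or whether the exponent $1+\gamma_0$ is optimal for a fixed $\gamma_0>0$.

## ORGANIZATION OF THE APPENDIX

- **Appendix A.** Geometry of the objective: proof of Theorem 3.1(i).
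- **Appendix B.** Convergence theory: the remaining results of Section 3.
- **Appendix C.** Hyperbolic examples: proof of Proposition 4.1.

## A GEOMETRY OF THE OBJECTIVE

### A.1 Radial bounds

We begin with a two-sided form of the radial estimate of Dyer et al. (2016) and [VF, Lemma B.4].

**Lemma A.1.** *Let $y\in\mathcal M_{\rm ex}$, $t=d(c,y)>0$, and $n_y=-\operatorname{Log}_y(c)/t$. Then $|\langle\operatorname{grad}f(y),n_y\rangle-2t|\le2Wr$.*

*Proof.* By Hessian comparison, $d(c,\cdot)$ is geodesically convex on $\mathcal M_{\rm ex}$. Thus $r\ge d(c,z_i)\ge t+\langle n_y,\operatorname{Log}_yz_i\rangle$. Also $\|\operatorname{Log}_yz_i\|\le t+r$. Hence $\langle-\operatorname{Log}_yz_i,n_y\rangle$ is within $r$ of $t$. Multiply by $2w_i$ and sum. ∎

### A.2 The objective in normal coordinates

Define
$$Q(x,a)=\tfrac12d^2(\operatorname{Exp}_cx,\operatorname{Exp}_ca)-\tfrac12\|x\|^2+\langle x,a\rangle .$$
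The first variation formula gives, for all $x$,
$$Q(x,0)=0,\qquad\nabla_aQ(x,0)=0.\tag{3}$$
With $a_i=\operatorname{Log}_cz_i$, we have $\nabla^2\tilde f=2I+2\sum_iw_i\nabla_x^2Q(\cdot,a_i)$. The Hessian bound in Theorem 3.1(i) therefore amounts to
$$\sum_iw_i\nabla_x^2Q(x,a_i)\succeq-\tfrac7{10}I\qquad(\|x\|\le R_0).\tag{4}$$
By (3) and Taylor's formula in $a$, $\|\nabla_x^2Q(x,a)\|\le\Xi\|a\|^2/2$. This proves (4) under (G).

Now assume (S). The universal cover of $\mathcal M$ is a product $\mathcal M_+\times\mathcal M_-$ of simply connected symmetric spaces. The first factor is of compact type and has $\sec\ge0$, and the second has $\sec\le0$ (Helgason, 1978, Chapters IV–V). By homogeneity, the curvature bounds of Assumption 2.1 hold everywhere.

The normal ball $\overline B_\rho(c)$ lifts to the cover with distances preserved. Indeed, its minimizing geodesics stay in the ball and lift with the same length, while the covering map does not increase distances. Thus $Q$ is a sum over the two factors and $\nabla_x^2Q$ is block diagonal. Projection onto a factor does not increase $\|x\|$ or $\|a_i\|$, so it suffices to prove (4) on each factor.

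A flat factor has $\nabla_x^2Q=0$. On a nonflat factor we rescale, which leaves (4) unchanged, so that $\Lambda_+=1$ on $\mathcal M_+$ and $\Lambda_-=1$ on $\mathcal M_-$. In a simply connected symmetric space the cut locus equals the first conjugate locus (Crittenden, 1962). Hence $\mathcal M_+$ has injectivity radius at least $\pi$.

### A.3 Squared-distance Hessians in symmetric spaces

Fix a point $y$ of either factor, and let $J_v=\operatorname{Rm}(\cdot,v)v$ be the Jacobi operator. Let $\Psi(v)$ be the Hessian of $\frac12d^2(\cdot,\operatorname{Exp}_yv)$ at $y$. Put $\omega(t)=1-t\cot t$.

**Lemma A.2.** *Let $\|\xi\|=1$.*

*(a) On $\mathcal M_+$, for $\|v\|<\pi$, we have $-\omega''(\|v\|)I\preceq\mathrm D^2\Psi(v)[\xi,\xi]\preceq0$.*

*(b) On $\mathcal M_-$, for all $v$, we have $\|\mathrm D^2\Psi(v)[\xi,\xi]\|\le\frac23$ and $\|\mathrm D\Psi(v)[\xi]\|\le\frac23\|v\|$.*

*Proof.* The curvature tensor is parallel, so in a parallel frame the Jacobi equation along $s\mapsto\operatorname{Exp}_y(sv)$ is $Y''+J_vY=0$. The Hessian sends $Y(0)$ to $-Y'(0)$ when $Y(1)=0$. Solving this equation and using the partial fractions of the cotangent gives
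$$\Psi(v)=\sqrt{J_v}\cot\sqrt{J_v}=I-2\sum_{j\ge1}(b_jG_j-I),\qquad b_j=\pi^2j^2,\quad G_j=(b_j-J_v)^{-1}.$$
Write $J_{v+s\xi}=J_v+sJ'+s^2J_\xi$, where $J'$ is symmetric. Expanding the resolvents in $s$ yields
$$\mathrm D^2\Psi(v)[\xi,\xi]=-4\sum_{j\ge1}b_j\big(G_jJ_\xi G_j+G_jJ'G_jJ'G_j\big).\tag{5}$$
For fixed $u$, the quadratic form $v\mapsto\langle J_vu,u\rangle$ is semidefinite and bounded in absolute value by $\|u\|^2\|v\|^2$. Cauchy–Schwarz for this form gives
$$|\langle J'u,u\rangle|\le2|\langle J_vu,u\rangle|^{1/2}\|u\|.\tag{6}$$

(a) Here $G_j\succ0$ and $J_\xi\succeq0$, so (5) is negative semidefinite. With $t=\|v\|$, we have $\|G_j\|\le(b_j-t^2)^{-1}$, $\|J_\xi\|\le1$, and $\|J'\|\le2t$. The norm of (5) is thus at most
$$4\sum_jb_j\big[(b_j-t^2)^{-2}+4t^2(b_j-t^2)^{-3}\big]=\omega''(t).$$

(b) Here $J_v\preceq0$. By (6) and the arithmetic–geometric mean inequality, $|\langle J'u,u\rangle|\le b_j^{-1/2}\langle(b_j-J_v)u,u\rangle$. Hence $\|G_j^{1/2}J'G_j^{1/2}\|\le b_j^{-1/2}$. Since $0\prec G_j\preceq b_j^{-1}I$,
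$$0\preceq G_jJ'G_jJ'G_j\preceq b_j^{-2}I,\qquad -b_j^{-2}I\preceq G_jJ_\xi G_j\preceq0 .$$
The norm of (5) is at most $4\sum_jb_j^{-1}=2/3$. Finally, for unit $u$, the even function $v\mapsto\langle\Psi(v)u,u\rangle$ has Hessian of norm at most $2/3$. Its gradient therefore has norm at most $\frac23\|v\|$. ∎

### A.4 The nonnegatively curved factor

On this factor the negative weights can only increase the Hessian in normal coordinates.

**Lemma A.3.** *Inequality (4) holds on $\mathcal M_+$.*

*Proof.* Assumptions 2.1 and 2.2 give $\|x\|<\pi/2-r$ and $2W_+r=(W+1)r<\pi/2$. Writing $r=\lambda\pi/4$, we have $1\le W_+<1/\lambda$.

Fix a unit vector $\xi$. Let $y(t)=\operatorname{Exp}_c(x+t\xi)$, $y=y(0)$, and $u=\dot y(0)$. Rauch comparison with $\sec\ge0$ gives $\|u\|\le1$. Set
$$\psi(v)=\partial_t^2\big|_{t=0}\tfrac12d^2(y(t),\operatorname{Exp}_yv)=\langle\Psi(v)u,u\rangle-\langle v,D_t\dot y(0)\rangle .$$
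By the definition of $Q$,
$$\psi(\operatorname{Log}_y\operatorname{Exp}_ca)=1+\nabla_x^2Q(x,a)[\xi,\xi].$$
The map $a\mapsto\operatorname{Log}_y\operatorname{Exp}_ca$ is a local diffeomorphism at $0$. So (3) gives $\psi(v_0)=1$ and $\mathrm D\psi(v_0)=0$ at $v_0=\operatorname{Log}_yc$.

For $\|a\|\le r$, put $v_1=\operatorname{Log}_y\operatorname{Exp}_ca$ and $v_s=(1-s)v_0+sv_1$. Taylor's formula gives
$$\nabla_x^2Q(x,a)[\xi,\xi]=\int_0^1(1-s)\big\langle\mathrm D^2\Psi(v_s)[v_1-v_0,v_1-v_0]u,u\big\rangle\,ds .$$
We have $\|v_s\|\le\pi/2-(1-s)r$, so the integral is nonpositive by Lemma A.2(a). The negatively weighted terms in (4) can therefore be dropped.

It remains to bound the integral. At distance $t$ from $y$, Rauch comparison with $\sec\le1$ bounds the differential of $\operatorname{Log}_y$ by $t/\sin t$. Both $t/\sin t$ and $\omega''(t)=2\omega(t)/\sin^2t$ have nonnegative Taylor coefficients, so they are increasing and convex on $[0,\pi)$. At $t=\pi/2-\tau\pi/4$ with $0\le\tau\le1$, their chords give
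$$\frac t{\sin t}\le\frac\pi2\big(1-(1-2^{-1/2})\tau\big)\le\frac\pi2\Big(1-\frac{2\tau}7\Big),\qquad\omega''(t)\le2-(\pi-2)\tau\le2-\frac{9\tau}8 .$$
Following the geodesic from $c$ to $\operatorname{Exp}_ca$, we obtain
$$\|v_1-v_0\|\le\int_{\pi/2-r}^{\pi/2}\frac{t\,dt}{\sin t}\le\frac{\pi^2}8\lambda\Big(1-\frac\lambda7\Big).$$
Taking $\tau=(1-s)\lambda$ in the second chord bound gives $\int_0^1(1-s)\omega''(\|v_s\|)\,ds\le1-3\lambda/8$. Consequently,
$$W_+\|\nabla_x^2Q(x,a)\|\le\frac{\pi^4}{64}\,\lambda\Big(1-\frac\lambda7\Big)^2\Big(1-\frac{3\lambda}8\Big).$$
On $(0,1]$, the logarithmic derivative of the right side is at least $1-\frac13-\frac35>0$. Its maximum is therefore $45\pi^4/6272<0.7$, attained at $\lambda=1$. ∎

### A.5 The nonpositively curved factor

Here $\operatorname{Exp}_c$ can expand lengths exponentially. We avoid this loss by moving the response and keeping all vectors in $T_c\mathcal M_-$.

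**Lemma A.4.** *On $\mathcal M_-$, if $Wr^2\le3/5$, $\|x\|\le2Wr$, and $\|a\|\le r$, then $\|\nabla_x^2Q(x,a)\|\le r^2$. Hence (4) holds.*

*Proof.* Let $z_s=\operatorname{Exp}_c(sa)$ and $X_s=P_{z_s\to c}\operatorname{Log}_{z_s}\operatorname{Exp}_cx$ for $s\in[0,1]$. The field $z\mapsto-\operatorname{Log}_zy$ is the gradient of $\frac12d^2(\cdot,y)$, and curvature is parallel. With $\Psi$ based at $c$, it follows that
$$\dot X_s=-\Psi(X_s)a,\qquad X_0=x,\qquad Q(x,a)=-\int_0^1\langle X_s-x,a\rangle\,ds .$$
Let $X'_s$ and $X''_s$ be the first and second derivatives in $x$ along a unit vector $\xi$. Then $X_0'=\xi$, $X_0''=0$, and
$$\dot X'=-\mathrm D\Psi(X)[X']a,\qquad\dot X''=-\mathrm D\Psi(X)[X'']a-\mathrm D^2\Psi(X)[X',X']a .$$
Since $\|X_s\|\le2Wr+sr$ and $W\ge1$,
$$A(s):=\int_0^s\tfrac23r\|X_t\|\,dt\le\tfrac53Wr^2s\le s .$$
Lemma A.2(b) and Grönwall's inequality give $\|X'_s\|\le e^{A(s)}$ and
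$$\|X_s''\|\le\tfrac23r\int_0^se^{A(s)-A(t)}e^{2A(t)}\,dt\le\tfrac23r\,e^s(e^s-1).$$
Thus $|\nabla_x^2Q[\xi,\xi]|\le r\int_0^1\|X''_s\|\,ds\le\frac13(e-1)^2r^2\le r^2$. Summing against $|w_i|$ gives at most $3/5$. ∎

### A.6 Proof of Theorem 3.1(i)

The preceding subsections prove (4), so $\tilde f$ is $\frac35$-strongly convex on $\{\|x\|\le R_0\}$. Let $y^\star=\operatorname{Exp}_cx^\star$ minimize $f$ on $\mathcal M_{\rm ex}$. By Lemma A.1, $\|x^\star\|\le Wr<R_0$, so $y^\star$ is stationary.

Suppose first that $y=\operatorname{Exp}_cx$ with $\|x\|\le R_0$. Rauch comparison gives $\|\mathrm D\operatorname{Exp}_c\|\le S$ on this ball. Strong convexity then yields
$$\frac3{10S^2}d^2(y,y^\star)\le\frac3{10}\|x-x^\star\|^2\le f(y)-f_\star\le\frac56\|\nabla\tilde f(x)\|^2\le\frac{5S^2}6\|\operatorname{grad}f(y)\|^2 .$$

Otherwise $t=d(c,y)>R_0=2Wr$. Integrating Lemma A.1 along rays gives $|f(z)-f(c)-d^2(c,z)|\le2Wr\,d(c,z)$ on $\mathcal M_{\rm ex}$. Hence $f_\star\ge f(c)-(Wr)^2$ and
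$$f(y)-f_\star\le(t+Wr)^2\le9(t-Wr)^2\le\tfrac94\|\operatorname{grad}f(y)\|^2 .$$
Let $y'$ be the point at radius $R_0$ on the ray from $c$ to $y$. Lemma A.1 also gives $f(y)-f(y')\ge d^2(y,y')$. By Cauchy–Schwarz,
$$d^2(y,y^\star)\le\big(1+\tfrac{10}3S^2\big)\big(d^2(y,y')+\tfrac3{10S^2}d^2(y',y^\star)\big)\le5S^2\,(f(y)-f_\star).$$
This proves (1) in both cases. By (1), every stationary point equals $y^\star$. ∎

## B CONVERGENCE THEORY

Let $\mathcal E_k=\sum_\sigma\|v_k^\sigma-\operatorname{grad}F_\sigma(y_k)\|^2$. The projection in Step 4 gives $\|v_k\|\le V$, $\|q_k\|\le2V$, and $\mathcal E_k\le4V^2$. Let $\mathcal H_k$ be the history through Step 3 of iteration $k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$. As in [VF], the inner solver acts measurably and does not see future samples.

### B.1 One-step estimates

The next two lemmas are from [VF, Lemmas B.8 and B.10–B.13]. We include short proofs. Define
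$$\begin{gathered}L_\varphi=2W_+\zeta_\ell+2VL_{\log}+\frac{\zeta_0}{\delta_0}\Big(2VL_{\log}+\mu_\star+\frac{2V}{\bar r}+\nu\Big),\\ C_\varphi=L_\varphi+\zeta_{\rm in}+2L_f,\qquad L=4C_\varphi^2/\chi .\end{gathered}\tag{7}$$
Note that $C_\varphi\ge\chi$.

**Lemma B.1.** *Every step satisfies $d_k\le V\eta_k/\chi$ and*
$$f(y_{k+1})\le f(y_k)-\frac\chi{2\eta_k}d_k^2+\frac{2\eta_k}\chi\mathcal E_k,\qquad\|\operatorname{grad}f(y_k)\|^2\le\frac{2C_\varphi^2}{\eta_k^2}d_k^2+4\mathcal E_k .$$

*Proof.* By construction, $\operatorname{grad}\varphi_k(y_k)=v_k$ and $\mu_\star I\preceq\eta_k\operatorname{Hess}\varphi_k\preceq L_\varphi I$ on $\overline B_{\bar r}(y_k)$. Since $\mathcal K$ is convex, $n_{k+1}$ has nonnegative inner product with the terminal velocity of the step. Integrating the lower Hessian bound and using Step 3 gives
$$\langle v_k,\operatorname{Log}_{y_k}y_{k+1}\rangle\le-\chi d_k^2/\eta_k .$$
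Cauchy–Schwarz now bounds $d_k$. Put $e_k=\|v_k-\operatorname{grad}f(y_k)\|$, so that $e_k^2\le2\mathcal E_k$. The decrease estimate follows from $L_f$-smoothness, $L_f\le\chi/(2\eta_k)$, and $e_kd_k\le\chi d_k^2/(4\eta_k)+\eta_ke_k^2/\chi$.

By Lemma A.1 and $R'>Wr$, we have $\langle\operatorname{grad}f(y_{k+1}),n_{k+1}\rangle\ge0$. Comparing $\operatorname{grad}f$ and $\operatorname{grad}\varphi_k$ along the step gives
$$\|\operatorname{grad}f(y_{k+1})\|\le\|\operatorname{grad}f(y_{k+1})+n_{k+1}\|\le L_fd_k+e_k+(L_\varphi+\zeta_{\rm in})d_k/\eta_k .$$
Hence $\|\operatorname{grad}f(y_k)\|\le C_\varphi d_k/\eta_k+e_k$. Squaring finishes the proof. ∎

**Lemma B.2.** *Regard the updates $\mathsf D$ and $\mathsf V$ as the cases $\beta=0$ and $\beta=1$ of $(1-\beta)\mathsf D+\beta\mathsf V$. On a step without refresh,*
$$\mathbb E_k\mathcal E_{k+1}\le(1-\beta)^2\mathcal E_k+\kappa(1-\beta)^2A_\Delta d_k^2+\kappa\beta^2A_{\rm sv}\,d^2(\tilde y,y_{k+1}).$$
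*For STORM and Hybrid-SGD, the last term is replaced by $\kappa\beta^2V^2$.*

*Proof.* Before projection, the error of sign $\sigma$ is $(1-\beta)$ times the transported previous error, plus $(1-\beta)\xi_B+\beta\xi_C$. The sampling errors $\xi_B$ and $\xi_C$ are conditionally centered. Each $\operatorname{grad}\ell_i$ is $2\zeta_\ell$-Lipschitz, so their second moments are at most $(2\zeta_\ell W_\sigma)^2d_k^2/|B^\sigma|$ and $(2\zeta_\ell W_\sigma)^2d^2(\tilde y,y_{k+1})/|C^\sigma|$. For $\mathsf U$, the second bound is $(2DW_\sigma)^2$. Their cross term vanishes for independent batches and costs at most a factor two otherwise. The projection ball contains the true gradient, so projecting does not increase the error. ∎

### B.2 A conditional error budget

The error budget of [VF] holds in expectation. Our stopping arguments need a conditional version, in the spirit of Driggs et al. (2021) and Zhang (2026), that keeps the constant $\gamma_0$. For constant parameters, put $a_k=\chi d_k^2/(2\eta)$ and $\varsigma=4V^2\eta\beta_\circ/\chi$.

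**Lemma B.3.** *Let $\gamma_0<1$ and $\tau\in(0,1]$. There are nonnegative $\mathcal H_k$-measurable variables $b_k$ and $M_k$ such that*
$$f(y_{k+1})\le f(y_k)-a_k+b_k,\qquad\|\operatorname{grad}f(y_k)\|^2\le\frac L\eta(a_k+b_k),\tag{8}$$
$$\mathbb E_kM_{k+1}\le M_k-b_k+(\gamma_0+\tau)a_k+\varsigma,\qquad M_k\le\frac{2T}\tau b_k .\tag{9}$$
*Moreover, $a_k+b_k\le11V^2\eta/\chi$, and $M_0=0$ for refresh-based estimators.*

*Proof.* We construct $U_k$ and $\bar M_k$ with $\mathcal E_k\le U_k\le5V^2$, $0\le\bar M_k\le2TU_k/\tau$, and
$$\mathbb E_k\bar M_{k+1}\le\bar M_k-U_k+(1+\tau)\Gamma d_k^2+2V^2\beta_\circ .\tag{10}$$
Then $(b_k,M_k)=\frac{2\eta}\chi(U_k,\bar M_k)$ has the stated properties, by Lemma B.1 and $(1+\tau)\gamma_0\le\gamma_0+\tau$.

For PAGE, STORM, and Hybrid-SGD, take $U_k=\mathcal E_k$ and $\bar M_k=T\mathcal E_k$. Lemma B.2 gives (10). For PAGE we also use that a refresh, which has probability $p$, sets the error to zero.

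For a periodic method, write $k=t+j$, where $t$ is the last refresh and $0\le j<H$. Set
$$E_k=\sum_{l=t}^{k-1}d_l^2,\qquad u_j=\sum_{i=0}^{H-1-j}(1-\beta)^{2i},\qquad h_j=\sum_{i=j+1}^{H-1}i,$$
and let $A_1=\kappa(1-\beta)^2A_\Delta$ and $A_2=\kappa\beta^2A_{\rm sv}$. We have $u_j\le u_0\le\min\{H,1/(\beta(2-\beta))\}$. Table 1 therefore gives $u_0(A_1+A_2H^2/2)\le\Gamma$. Define
$$U_k=\mathcal E_k+\frac{\tau\Gamma}HE_k,\qquad\bar M_k=u_j\mathcal E_k+\Big(u_0A_2h_j+\tau\Gamma\frac{H-j}H\Big)E_k .$$
If $j=H-1$, then $\bar M_k=U_k$ and $\bar M_{k+1}=0$, so (10) holds. If $j<H-1$, then $d^2(\tilde y,y_{k+1})\le(j+1)(E_k+d_k^2)$ and $(1-\beta)^2u_{j+1}=u_j-1$. Lemma B.2 gives
$$\mathbb E_k\bar M_{k+1}\le(u_j-1)\mathcal E_k+u_0A_1d_k^2+\Big(u_0A_2h_j+\tau\Gamma\frac{H-j-1}H\Big)(E_k+d_k^2),$$
which implies (10) because $h_j\le H^2/2$. Finally, $\bar M_k\le H\mathcal E_k+2\Gamma E_k\le2HU_k/\tau$ and $U_k\le4V^2+\Gamma V^2\eta^2/\chi^2\le5V^2$. ∎

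### B.3 Proofs of Theorem 3.1(ii)–(iii) and Corollary 3.2

For (ii), take $\tau=(1-\gamma_0)/2$, so that $\gamma_0+\tau=1-\tau$. Let $\Phi_k=f(y_k)-f_\star+(1+\tau/2)M_k$. Since $\varsigma=0$, (8) and (9) give
$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\tfrac\tau2(a_k+b_k).\tag{11}$$
This step does not use Assumption 2.3. By (1), (8), and (9),
$$\Phi_k\le\Big(\frac L{\mu\eta}+\frac{3T}\tau\Big)(a_k+b_k)=\frac{\tau N}2(a_k+b_k).$$
Thus $\mathbb E\Phi_{k+1}\le(1-1/N)\mathbb E\Phi_k$. Since $\Phi_0=\Delta$, part (ii) follows.

For (iii), use the second inequality of Lemma B.1 to eliminate $d_k$ from the first. Together with (1) and $C_\varphi\ge\chi$, this gives
$$f(y_{k+1})-f_\star\le(1-\mu\eta_k/L)(f(y_k)-f_\star)+3\eta_k\mathcal E_k/\chi .$$
Lemma B.2 and $d_k\le V\eta_k/\chi$ give $\mathbb E\mathcal E_{k+1}\le(1-c_\beta\eta_k)\mathbb E\mathcal E_k+C\eta_k^2$. Let $\phi_k=\mathbb E[f(y_k)-f_\star+6\mathcal E_k/(\chi c_\beta)]$ and $j=k+k_0$, noting that $k_0\ge hc_\beta\ge4$. The choice of $h$ yields
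$$\phi_{k+1}\le(1-2/j)\phi_k+C'/j^2 .$$
By induction, $\phi_k\le\max\{C',k_0\phi_0\}/j$. Inequality (1) gives the distance bound.

In Corollary 3.2, $\Gamma\le L_f^2$, so $\gamma_0\le1/4$ and $N=O(\sqrt m+L/(\mu\bar\eta))$. After the initial full gradient, the estimator uses $O(\sqrt m)$ component gradients per iteration on average. Take $K=\lceil N\log(2+\Delta/(\mu\epsilon^2))\rceil$. ∎

### B.4 Time spent near an objective level

A descent method crosses each objective level once, but a stochastic run can return to it. The next lemma bounds the total cost of these returns.

Fix $K$ and let $\Omega=\max_{\mathcal M_{\rm ex}}f-f_\star\le2VR$. Put $M'_k=M_k+(K-k)\varsigma$ for $k\le K$. Given an interval $I$ of length $l>0$, call a time $k<K$ *marked* if
$$f(y_k)\in I,\qquad M_k'\le l,\qquad a_k+b_k\le l .$$

**Lemma B.4.** *Let $\alpha,\lambda\in(0,1)$ satisfy $\gamma_0+\tau\le\alpha\lambda$. Then*
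$$\mathbb E\sum_{k\ {\rm marked}}(a_k+b_k)\le\frac{18\,l}{(1-\lambda)^2}\Big(1+\frac\Omega l\Big)^\alpha .$$

*Proof.* We divide the run into trials. A trial starts at a marked stopping time $s$. For $s\le k\le K$, set
$$\Sigma_k=\sum_{i=s}^{k-1}a_i,\qquad t_k=2l+\lambda\Sigma_k,\qquad Z_k=M'_k+\sum_{i=s}^{k-1}b_i\ge0 .$$
The trial *fails* at the first $k\le K$ with $Z_k\ge t_k$, and *succeeds* if there is no such $k$. Before failure, (8) gives
$$f(y_k)-f(y_s)\le-\Sigma_k+Z_k\le2l-(1-\lambda)\Sigma_k .\tag{12}$$

*Cost of one trial.* Let $k$ be its last marked time before failure, or its last marked time if it succeeds. Both $f(y_k)$ and $f(y_s)$ lie in $I$, so (12) gives $\Sigma_k\le3l/(1-\lambda)$. Therefore
$$\sum_{i=s}^k(a_i+b_i)\le\Sigma_k+t_k+l\le\frac{9l}{1-\lambda}.$$

*Probability of success.* The variable $t_{k+1}$ is $\mathcal H_k$-measurable, and (9) gives $\mathbb E_kZ_{k+1}\le Z_k+\alpha(t_{k+1}-t_k)$. Hence $Y_k=t_k^\alpha-Z_kt_k^{\alpha-1}$ satisfies
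$$\mathbb E_kY_{k+1}\ge t_{k+1}^\alpha-\alpha(t_{k+1}-t_k)t_{k+1}^{\alpha-1}-Z_kt_{k+1}^{\alpha-1}\ge Y_k .$$
The last step uses the concavity of $t^\alpha$, together with $t_{k+1}\ge t_k$ and $Z_k\ge0$. So $Y$ is a bounded submartingale on $[s,K]$, and $Y_s\ge(2l)^\alpha/2$.

At failure $Y\le0$. On success, (12) gives $\Sigma_K\le(2l+\Omega)/(1-\lambda)$, and hence $Y_K\le t_K^\alpha\le((2l+\Omega)/(1-\lambda))^\alpha$. Optional stopping yields
$$\mathbb P(\text{success}\mid\mathcal H_s)\ge\pi_0:=\tfrac12(1-\lambda)(1+\Omega/l)^{-\alpha}.$$

Start the first trial at the first marked time. After a failure, start the next trial at the first marked time at or after that failure. The trials cover all marked times, and their expected number is at most $1/\pi_0$. Multiplying by the cost of one trial proves the lemma. ∎

### B.5 Proofs of Theorem 3.3 and Corollaries 3.4–3.5

We use the scalar case of the quantitative Sard theorem (Yomdin, 1983; Yomdin & Comte, 2004, Chapter 9).

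**Theorem B.5 (Yomdin).** *For integers $n\ge1$ and $j\ge2$ and reals $R,A>0$, there is $C$ with the following property. Let $\phi$ be $C^j$ near a closed ball $B\subset\mathbb R^n$ of radius $R$, with $\|\mathrm D^j\phi\|\le A$ on $B$. For $0<u\le A$, the set $\phi(\{x\in B:\|\nabla\phi(x)\|\le Au\})$ can be covered by at most $Cu^{-n/j}$ intervals of length $u$.*

*Proof of Theorem 3.3.* Take $\tau=(\gamma-\bar\gamma)/3$, $\alpha=\bar\gamma+2\tau$, and $\lambda=(\bar\gamma+\tau)/\alpha$. Then Lemma B.4 applies and $\alpha+\tau=\gamma$. Let $g_k=(L(a_k+b_k)/\eta)^{1/2}$. By Lemma B.3,
$$\|\operatorname{grad}f(y_k)\|\le g_k\le\bar g:=(11LV^2/\chi)^{1/2}.$$

By joint smoothness of the squared distance, each derivative of $\tilde f$ on $\{\|x\|\le R\}$ is bounded by $W$ times a constant of the geometry. Also $\|\nabla\tilde f\|\le C\|\operatorname{grad}f\|$. Apply Theorem B.5 with $j\ge n/\tau$ and $A$ large enough. For $0<u\le\bar g$, it covers the values of $f$ on $\{y\in\mathcal M_{\rm ex}:\|\operatorname{grad}f(y)\|\le u\}$ by at most $Cu^{-\tau}$ deterministic intervals of length $u$. Enlarge each interval to length
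$$l=u+\frac{2T\eta u^2}{\tau L}+K\varsigma .$$

Consider a time $k<K$ with $u/2<g_k\le u$. It satisfies $\eta u^2/(4L)<a_k+b_k\le\eta u^2/L$. By (9), it is marked for one of the enlarged intervals. Since $l\ge u$ and $u\le\bar g$, we have $(1+\Omega/l)^\alpha\le Cu^{-\alpha}$. Lemma B.4 bounds the expected number of such times by
$$Cu^{-\tau-\alpha}\frac l{\eta u^2}\le C'u^{-\gamma}\Big(\frac1{\eta u}+T+\frac{K\beta_\circ}{u^2}\Big).$$
Summing these geometric series over the values $u=2^{-i}\bar g$ that exceed $\epsilon$ proves (2). ∎

*Proof of Corollary 3.4.* Apply (2) with $\beta_\circ=0$ and an exponent $\gamma'\in(\gamma_0,\gamma)$, and let $K\to\infty$. Then
$$\sum_k\mathbb E\|\operatorname{grad}f(y_k)\|^{1+\gamma}\le C\int_0^V\epsilon^{\gamma-\gamma'}\Big(\frac1{\eta\epsilon}+T\Big)d\epsilon<\infty .$$
Jensen's inequality gives the bound for $y_J$. ∎

*Proof of Corollary 3.5.* The parameters give $\gamma_0=\gamma/2$, and for small $\epsilon$ they satisfy $\eta\le\bar\eta$ and $\beta\le1$. Divide (2) by $K$. Its three terms become $O(\epsilon^{2\gamma})$, $O(\epsilon^\gamma)$, and $O(\epsilon^\gamma)$. ∎

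## C HYPERBOLIC EXAMPLES

Use coordinates $(s,u)$ with metric $\cosh^2u\,ds^2+du^2$, and let $c=(0,0)$. We place all responses on the geodesic $\{s=0\}$, with weights symmetric about $c$. Then $f$ is even in each coordinate, and
$$f(0,u)=f(c)+u^2,\qquad\cosh d\big((s,0),(0,h)\big)=\cosh s\cosh h .$$

### C.1 Proof of Proposition 4.1(i)

Put weight $W_+$ at $c$ and weight $-W_-/2$ at each of $(0,\pm r)$. Then
$$f(s,0)=f(c)+\big(1-W_-(r\coth r-1)\big)s^2+O(s^4).$$
The coefficient of $s^2$ is negative, so $f_\star<f(c)=\min_{\{s=0\}}f$. Every minimizer therefore has $s\ne0$, and its reflection is a second minimizer. At the threshold $W_-=1/(r\coth r-1)$, we have $Wr^2=(1+2W_-)r^2\to6$ as $r\to0$. ∎

### C.2 Proof of Proposition 4.1(ii)

*The instance.* Choose an integer $q\ge2$ with $1/(2q-1)\le\delta$. The function $\phi(t)=\operatorname{arccosh}^2t$ extends analytically to $(-1,\infty)$, and equals $-\arccos^2t$ on $(-1,1)$. Its odd part there is $\pi\arcsin t$, so all its odd Taylor coefficients at $0$ are nonzero.

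We claim that $1,t\phi',\dots,t^q\phi^{(q)}$ are linearly independent on $(1,\infty)$. A relation $c_0+\sum_{j\ge1}c_jt^j\phi^{(j)}=0$ extends analytically to a neighborhood of $0$. Comparing coefficients shows that the polynomial $\sum_{j\ge1}c_j\,i(i-1)\cdots(i-j+1)$ vanishes at every odd positive integer $i$. Hence all $c_j$ vanish.

Consequently, there are $t_0,\dots,t_q>1$ and weights $w_i$ with
$$\sum_iw_i=1,\qquad\sum_iw_it_i^j\phi^{(j)}(t_i)=\begin{cases}0,&1\le j<q,\\1,&j=q.\end{cases}$$
Put weight $w_i/2$ at each of $(0,\pm\operatorname{arccosh}t_i)$. Then
$$f(s,0)=\sum_iw_i\phi(t_i\cosh s)=f(c)+\frac{s^{2q}}{2^qq!}+O(s^{2q+2}).$$
By evenness, $f(s,u)=f(s,0)+u^2b(s,u)$, where $b$ is smooth and $b(0,0)=1$. Near $c$ we thus have $|\partial_uf|\ge|u|$ and
$$|\partial_sf(s,0)|\le|\partial_sf(s,u)|+Cu^2\le|\partial_sf(s,u)|+|\partial_uf(s,u)| .$$
So there are $\rho_1,c_1>0$ such that
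$$f\ge f(c)\quad\text{and}\quad\|\operatorname{grad}f\|\ge c_1|s|^{2q-1}\qquad\text{on }\overline B_{2\rho_1}(c).\tag{13}$$

*The run.* Take $\eta\le\min\{\bar\eta,\chi\rho_1/V\}$ with $\gamma_0<1$, so that every step has length at most $\rho_1$. For small $\epsilon$, let $s_0=(\epsilon/c_1)^{1/(2q-1)}\le\rho_1/3$ and $y_0=(2s_0,0)$. Let $k_*$ be the first $k$ with $d(y_0,y_k)\ge s_0$. The iterates with $k\le k_*$ lie in $\overline B_{2\rho_1}(c)$. The coordinate $s$ is $1$-Lipschitz, so (13) gives $\|\operatorname{grad}f(y_k)\|>\epsilon$ for $k<k_*$.

Stop (11) at $\min\{k_*,K\}$. Using $M_0=0$ and (13), we get
$$\frac\tau2\,\mathbb E\sum_{k<\min\{k_*,K\}}a_k\le f(y_0)-f(c)\le Cs_0^{2q}.$$
On the event $\{k_*\le K\}$, Cauchy–Schwarz gives $\sum_{k<k_*}a_k\ge\chi s_0^2/(2\eta K)$. Hence
$$\mathbb P(k_*\le K)\le C'Ks_0^{2q-2},$$
with $C'$ independent of $\epsilon$ and $K$. This is at most $1/2$ for $K\le c'\epsilon^{-1+1/(2q-1)}$ with a suitable $c'>0$, which proves the claim. ∎
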